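# Approximation of Control-Affine Systems by Semiautonomous Neural Ordinary Differential Equations with a Frozen Control Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled semiautonomous neural ODE (controlled SA-NODE) models $\dot z=f(z,t)+G(z,t)u$, with $z\in\mathbb R^d$ and $u\in\mathbb R^m$, using one network for $f$ and another for $G$. We determine when the second network is needed. Freeze the control operator of the model at any $H$ of maximal rank, and train only the drift. We prove that the trajectories can be approximated, uniformly over a compact set of initial states and a ball of bounded controls, if and only if at every reachable point $G=AH$ for a matrix $A$ with $\det A=0$ or $\det A\ge1$. This condition always holds when $m<d$. In that case an untrained control network of width one is universal, with no additional state variables. When $m\ge d$, no fixed control width is universal, however wide the drift network is. It follows that a small trajectory error need not identify the control operator, even approximately.

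## 1. Introduction

### 1.1. Controlled semiautonomous neural ODEs

Semiautonomous neural ODEs were introduced by Li, Liu, Liverani and Zuazua [12]. Their vector field is a shallow network in state and time. Jha and George [10] adapted them to control-affine systems

$$\dot z=f(z,t)+G(z,t)u(t),\qquad z(0)=z_0, \tag{1}$$

through the model

$$\dot y=f_\Theta(y,t)+G_\Phi(y,t)u(t),\qquad y(0)=z_0, \tag{2}$$

$$f_\Theta=\sum_{i=1}^P W_i\circ\sigma(\mathsf a_i(y,t)),\qquad G_\Phi=\sum_{j=1}^Q\widetilde W_j\circ\sigma(\widetilde{\mathsf a}_j(y,t)).$$

Here $\mathsf a_i,\widetilde{\mathsf a}_j:\mathbb R^{d+1}\to\mathbb R^d$ are affine, $W_i\in\mathbb R^d$, $\widetilde W_j\in\mathbb R^{d\times m}$, $\sigma$ is the componentwise ReLU, and $\circ$ multiplies row by row. They prove that (2) approximates (1) uniformly over compact sets of initial states and controls with a common bound. Their proof approximates $f$ and $G$ separately, so both widths $P$ and $Q$ grow with the accuracy.

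### 1.2. Freezing the control operator

We ask whether the drift network can do the work of the control network. If $G_\Phi$ is fixed in advance, which systems can (2) still approximate?

The drift never receives $u$, and one drift must serve all controls, including rapidly switching ones. This suggests that $G_\Phi$ must equal $G$ on the reachable set. In fact the answer is governed by the closed semigroup

$$\mathcal S=\{A\in\mathbb R^{d\times d}:\ \det A=0\ \text{ or }\ \det A\ge1\}.$$

For example, the scalar models $\dot y=f_\Theta(y,t)+u$ approximate $\dot z=2u$ and $\dot z=0$, but not $\dot z=u/2$ or $\dot z=-u$. A model of the controlled pendulum can be arbitrarily accurate even if its torque enters with the wrong sign.

### 1.3. Related literature

The closest result is the universal approximation theorem of [10]. Interpolation and long-time approximation by SA-NODEs without inputs are studied in [2, 13]. Recurrent networks simulate nonlinear control systems using hidden states and a readout [9, 16]. Neither is available in (2). Making the input additive by a change of coordinates is classical [4, 17], but it needs commuting control fields and changes the observed state.

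Bombrun and Pomet [3] average fast oscillating control systems. They compare sets of trajectories, whereas here both systems receive the same control. Identifiability bounds for uncontrolled ODEs with bounded Lipschitz constants are given in [14]. Proposition 5.2 is an elementary estimate of this kind.

Our construction uses corrugations, as in convex integration [8]. It is related to Alberti's Lusin theorem for gradients [1] and to the work of Goldstein, Grochulska and Hajłasz [7]. The latter prescribe the derivative of a diffeomorphism outside a small set, under positivity and volume conditions on the determinant. Small measure is not enough here, since a control could keep the state in the exceptional set. Our converse must also cover drifts that do not come from a change of coordinates. It uses the Brouwer degree, dynamic programming, sliding motions [6] and the area formula [5].

**Main contributions**

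1. We characterize the systems that can be approximated with a given frozen control operator of maximal rank (Theorem 4.4).
2. We bound the best attainable error in general (Theorem 3.3). For constant square systems without drift, the bound is sharp up to a dimensional factor (Corollary 4.5).
3. We show that a fixed control width $Q$ is universal if and only if $m<d$, and that $Q=1$ then suffices (Theorem 5.1).
4. We show that reaching accuracy $\varepsilon$ with a wrong control operator forces a drift Lipschitz constant of order at least $1/\varepsilon$ (Proposition 5.2).

**Organization of the paper**

Section 2 fixes the setting. Section 3 constructs the approximating drifts, and Section 4 proves the converse. Section 5 treats control width and identifiability. Section 6 concludes.

## 2. Framework and Preliminary Estimates

### 2.1. Notations

Fix $T,M>0$ and a nonempty compact set $K\subset\mathbb R^d$. Let $\mathcal U_M$ be the closed ball of radius $M$ in $L^\infty(0,T;\mathbb R^m)$. We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|$ for the Lebesgue measure of a set, and $e_j$ for the coordinate vectors.

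A *field* is a continuous vector- or matrix-valued map on $\mathbb R^d\times[0,T]$ that is Lipschitz in $x$, uniformly in $t$. The Lipschitz constant of a field $f$ is $L_f$. A *system* is a pair of fields $(f,G)$ as in (1), with trajectories $z_{z_0,u}$. Its reachable set

$$\mathcal R=\{(z_{z_0,u}(t),t):\ z_0\in K,\ u\in\mathcal U_M,\ t\in[0,T]\}$$

is compact, because weak-* convergence of controls gives uniform convergence of trajectories. The time slices of $\mathcal R$ are denoted by $\mathcal R_t$.

For a second system $(F,H)$ with trajectories $y_{z_0,u}$, define the pseudometric

$$\mathsf d\big((F,H),(f,G)\big)=\sup_{z_0\in K}\ \sup_{u\in\mathcal U_M}\ \sup_{t\in[0,T]}\|y_{z_0,u}(t)-z_{z_0,u}(t)\|.$$

This is the error used in [10]. The best error with the control operator frozen at $H$ is

$$E_H(f,G)=\inf_{P,\Theta}\ \mathsf d\big((f_\Theta,H),(f,G)\big).$$

### 2.2. Stability and crossing estimates

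**Lemma 2.1.** *(i) Let $z=z_{z_0,u}$ with $u\in\mathcal U_M$, and let $\alpha,\beta\ge0$. Suppose that a continuous curve $w$ satisfies, for all $t$,*

$$\Big\|w(t)-z_0-\int_0^t\big(f(w,s)+G(w,s)u\big)\,ds\Big\|\le\alpha+\beta\int_0^t\|w-z\|\,ds.$$

*Then $\|w-z\|_\infty\le\alpha e^{(L_f+ML_G+\beta)T}$.*

*(ii) $E_H(f,G)=\inf_F\mathsf d((F,H),(f,G))$, where $F$ ranges over all fields.*

*Proof.* Part (i) is Grönwall's inequality. For (ii), fix $F$ and let $X$ be the closed 1-neighbourhood of the reachable set of $(F,H)$. Shallow ReLU networks are dense in $C(X)$ [15, Theorem 3.1], so we may choose $\|f_\Theta-F\|\le\delta$ on $X$. By (i), a trajectory of $(f_\Theta,H)$ stays within $O(\delta)$ of the corresponding trajectory of $(F,H)$ until it leaves $X$. For small $\delta$ it therefore never leaves $X$. ∎

**Lemma 2.2.** *Let $0<h\le LT$ and $0<\eta<1/2$. Let $\theta:[0,T]\to\mathbb R$ be absolutely continuous, with $-3L/h\le\dot\theta\le-L/h$. Then*

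$$|\{t:\operatorname{dist}(\theta(t),\mathbb Z)\le\eta\}|\le10\eta T.$$

*Proof.* The range of $\theta$ meets at most $3LT/h+2\le5LT/h$ of the intervals $[k-\eta,k+\eta]$, $k\in\mathbb Z$. Each is crossed in time at most $2\eta h/L$. ∎

## 3. Universal Approximation with a Frozen Control Operator

### 3.1. Elementary changes of the control operator

For bounded fields $H,H'$, write $H\rhd H'$ if for every bounded field $f$ and every $\varepsilon>0$ there is a bounded field $F$ with

$$\mathsf d((F,H),(f,H'))<\varepsilon.$$

This relation is transitive by the triangle inequality.

**Lemma 3.1.** *Let $H$ be a bounded field. Let $a:\mathbb R^d\times[0,T]\to\mathbb R^d$ be smooth and bounded together with all its derivatives. If its $j$th component satisfies $a_j\ge0$, then $H\rhd(I+ae_j^\top)H$.*

*Proof.* Fix a bounded field $f$. By Lemma 2.1(i), replacing $a$ by $a+\delta e_j$ moves the target system by $O(\delta)$. We may therefore assume $\inf a_j>0$.

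**Step 1: matrices with uniformly bounded inverses.** Put $b=a/(1+a_j)$. Then $\gamma\le b_j\le1-\gamma$ for some $\gamma>0$. For $\tau\le1$, the matrix $J_\tau=I-\tau be_j^\top$ satisfies

$$J_\tau^{-1}=I+\frac{\tau}{1-\tau b_j}\,be_j^\top,\qquad \|J_\tau^{-1}\|\le\Lambda:=1+\frac{\|b\|_\infty}{\gamma},\qquad J_1^{-1}=I+ae_j^\top.$$

The bound uses $b_j\le1-\gamma$ when $0\le\tau\le1$, and $b_j\ge\gamma$ when $\tau<0$.

**Step 2: a travelling corrugation.** Set $L=1+\|f\|_\infty+2M\Lambda\|H\|_\infty$. Given $\eta\in(0,1/2)$, choose a smooth 1-periodic function $s$ with $s'\le1$ everywhere and $s'=1$ at distance more than $\eta$ from $\mathbb Z$. Define

$$\theta(x,t)=\frac{x_j-2Lt}{h},\qquad \psi_t(x)=x-h\,s(\theta(x,t))\,b(x,t).$$

Then $D\psi_t=J_{s'(\theta)}+O(h)$ uniformly. For small $h$,

$$(D\psi_t)^{-1}=J_{s'(\theta)}^{-1}+O(h),\qquad\|(D\psi_t)^{-1}\|\le2\Lambda.$$

The map $\psi_t$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. Consequently

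$$F(\cdot,t)=\big(\partial_t\psi_t+D\psi_t\,f(\cdot,t)\big)\circ\psi_t^{-1}$$

is a bounded field.

**Step 3: error estimate.** Let $y$ be a trajectory of $(F,H)$ and put $w=\psi_t^{-1}(y)$. Then $\|y-w\|_\infty=O(h)$ and

$$\dot w=f(w,t)+D\psi_t(w)^{-1}H(y,t)u.$$

Thus $\|\dot w\|\le L$ for every control in $\mathcal U_M$. By Lemma 2.2, $s'(\theta(w(t),t))=1$ outside a set of times of measure at most $10\eta T$. It follows that

$$\int_0^T\big\|\dot w-f(w,t)-\big[(I+ae_j^\top)H\big](w,t)\,u\big\|\,dt\le O(h)+30\eta TM\Lambda\|H\|_\infty.$$

Apply Lemma 2.1(i) to the target system, whose Lipschitz constants do not depend on $\eta$ or $h$. Choosing first $\eta$ and then $h$ small completes the proof. ∎

**Lemma 3.2.** *Every $A\in\mathcal S$ can be written as $\Pi\widehat A$, where $\Pi$ is an orthogonal projection and $\widehat A$ is a finite product of matrices $I+ae_j^\top$ with $a_j\ge0$.*

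*Proof.* Suppose $\det A\ge1$. Then $A$ is the product of $\operatorname{diag}(\det A,1,\dots,1)$ and an element of $SL_d(\mathbb R)$. This group is generated by the matrices $I+ce_ie_j^\top$ with $i\ne j$ and $c\in\mathbb R$, so we may take $\Pi=I$.

If $\det A=0$, let $\Pi$ project onto $\operatorname{ran}A$. Let $N$ vanish on $(\ker A)^\perp$ and map $\ker A$ isomorphically onto $(\operatorname{ran}A)^\perp$. Then $\Pi(A+N)=A$. Multiplying $N$ on one basis vector of $\ker A$ by a suitable real number gives $\det(A+N)=1$, and the first case applies to $A+N$. ∎

### 3.2. The approximation estimate

**Theorem 3.3 (Approximation by the drift alone).** *Let $(f,G)$ be a system and $H$ a field with values in $\mathbb R^{d\times m}$. Let $A:\mathcal R\to\mathcal S$ be any bounded map, not necessarily continuous. Put*

$$\rho=\sup_{\mathcal R}\|G-AH\|,\qquad\kappa=L_G+\|A\|_\infty L_H.$$

*Then*

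$$E_H(f,G)\le\rho\,MT\,e^{(L_f+ML_G+M\kappa)T}. \tag{3}$$

*Proof.* Let $R$ be the right side of (3). Compose $f,G,H$ in the variable $x$ with the projection onto a closed ball containing the $(R+1)$-neighbourhoods of all the sets $\mathcal R_t$. This does not increase Lipschitz constants, and does not affect any model whose error is below $R+1$. We may thus assume that the three fields are bounded and uniformly continuous.

**Step 1: reduction to finitely many matrices.** Fix $\delta>0$. Choose values $A_1,\dots,A_N$ of $A$ that form a $\delta/(1+\|H\|_\infty)$-net of $A(\mathcal R)$. The function $r(x,t)=\operatorname{dist}(x,\mathcal R_t)$ is Lipschitz, because the trajectories of (1) have bounded speed. Comparing $x$ with a nearest point of $\mathcal R_t$ gives

$$\min_k\|G-A_kH\|\le\rho+\delta+\kappa r\qquad\text{on }\mathbb R^d\times[0,T]. \tag{4}$$

By Lemma 3.2,

$$A_k=\Pi_k\widehat A_k,\qquad\widehat A_k=\prod_{l=1}^n\big(I+a^{k,l}e_{j_l}^\top\big),\qquad a^{k,l}_{j_l}\ge0.$$

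After inserting identity factors, $n$ and $j_1,\dots,j_n$ are independent of $k$. Define

$$\Lambda=\prod_l\big(1+\max_k\|a^{k,l}\|\big),\qquad\lambda=1+2\|f\|_\infty+M\Lambda\|H\|_\infty,\qquad L=(d+1)\lambda.$$

These constants do not depend on the parameters $\eta,h,\tau$ introduced below.

**Step 2: moving cells.** Define $\theta=(\theta_0,\dots,\theta_d)$ by $\theta_0=-Lt/h$ and $\theta_i=(x_i-2Lt)/h$ for $i\ge1$. For $\nu\in\mathbb Z^{d+1}$, the *cell* $Z_\nu\subset\mathbb R^d\times[0,T]$ is the set where $\theta\in\nu+[0,1]^{d+1}$. Its *core* is the set where $\theta\in\nu+[\eta,1-\eta]^{d+1}$. Empty cells are discarded.

Cells have diameter $O(h)$. For small $h$, (4) and uniform continuity provide an index $k(\nu)$ and a value $f_\nu$ of $f$ such that

$$\|G-A_{k(\nu)}H\|\le\rho+2\delta+\kappa r,\qquad\|f-f_\nu\|\le\delta\qquad\text{on }Z_\nu. \tag{5}$$

Take $\chi\in C_c^\infty((0,1)^{d+1};[0,1])$ equal to 1 on $[\eta,1-\eta]^{d+1}$, and put $\chi_\nu=\chi(\theta-\nu)$. Set

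$$\widehat H=\Big[\prod_{l=1}^n\Big(I+\sum_\nu\chi_\nu\,a^{k(\nu),l}e_{j_l}^\top\Big)\Big]H.$$

Lemma 3.1, used $n$ times, gives $H\rhd\widehat H$. Moreover $\|\widehat H\|_\infty\le\Lambda\|H\|_\infty$, and $\widehat H=\widehat A_{k(\nu)}H$ on the core of $Z_\nu$.

**Step 3: realizing the projections.** Let $\mathcal N_k$ be an orthonormal basis of $\ker\Pi_k$. For $\tau>0$, define the bounded field

$$\widehat f(x,t)=f(x,t)-\lambda\sum_\nu\chi_\nu(x,t)\sum_{q\in\mathcal N_{k(\nu)}}\sin\Big(\frac{\langle q,x-tf_\nu\rangle}{\tau}\Big)q.$$

Let $y$ and $z$ be the trajectories of $(\widehat f,\widehat H)$ and $(f,G)$ for the same $z_0\in K$ and $u\in\mathcal U_M$. Then $\|\dot y\|\le L$.

Suppose that $(y(t),t)$ lies in the core of $Z_\nu$ for $t\in[t_1,t_2]$, and write $k=k(\nu)$. For $q\in\mathcal N_k$, the function $\zeta=\langle q,y-tf_\nu\rangle$ solves

$$\dot\zeta=\langle q,f-f_\nu+\widehat Hu\rangle-\lambda\sin(\zeta/\tau).$$

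The first term has modulus at most $\lambda-1$. Hence $\zeta$ cannot cross upward a level where the sine equals $1$, or downward a level where it equals $-1$. Therefore $|\zeta(t_2)-\zeta(t_1)|\le2\pi\tau$.

In the remaining directions, $\Pi_k\dot y=\Pi_kf+A_kHu$. Thus

$$\dot y-f-A_kHu=(I-\Pi_k)(\dot y-f_\nu)+(I-\Pi_k)(f_\nu-f).$$

Using (5) and $r(y(t),t)\le\|y(t)-z(t)\|$, with all fields evaluated along $y$, we obtain

$$\Big\|\int_{t_1}^{t_2}(\dot y-f-Gu)\,dt\Big\|\le2\pi d\tau+\int_{t_1}^{t_2}\Big(\delta+M\big(\rho+2\delta+\kappa\|y-z\|\big)\Big)dt. \tag{6}$$

**Step 4: conclusion.** Along $y$, each $\theta_i$ decreases at a rate between $L/h$ and $3L/h$. So each core is visited during at most one time interval. The number of cores visited is at most a number $N_h$ independent of $z_0,u,\tau$. By Lemma 2.2, the time spent outside the cores is at most $10(d+1)\eta T$. During that time,

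$$\|\dot y-f-Gu\|\le C_\delta:=L+\|f\|_\infty+M\|G\|_\infty.$$

Summing (6), we may apply Lemma 2.1(i) with $\beta=M\kappa$ and

$$\alpha=\rho MT+(1+2M)\delta T+10(d+1)C_\delta\eta T+2\pi dN_h\tau.$$

Choosing $\delta,\eta,h,\tau$ in this order makes $\alpha$ arbitrarily close to $\rho MT$. Since $H\rhd\widehat H$, Lemma 2.1(ii) gives (3). ∎

## 4. Orientation and Volume Obstructions

### 4.1. A normalized problem

Let $F$ and $B$ be fields on $\mathbb R^d\times[0,1]$, with $B$ taking values in $\mathbb R^{d\times d}$. Let $\xi_v$ solve

$$\dot\xi=F(\xi,t)+B(\xi,t)v(t),\qquad\xi(0)=0.$$

Throughout this subsection we assume that, for some $\varepsilon>0$,

$$\Big\|\xi_v(t)-\int_0^tv\,ds\Big\|\le\varepsilon\qquad\text{whenever }t\in[0,1]\text{ and }\|v\|_\infty\le2. \tag{7}$$

The estimates below do not depend on the sizes or Lipschitz constants of $F$ and $B$.

**Lemma 4.1 (Orientation).** *If $\|v\|_\infty\le1$, then the set $N=\{t:\det B(\xi_v(t),t)<0\}$ has measure at most $22d\varepsilon$.*

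*Proof.* Fix $t\in N$ with $t>2\varepsilon$. For $0<r\le t$ and $c$ in the closed unit ball, put

$$\Gamma_r(c)=\xi_{v+c\mathbf 1_{[t-r,t]}}(t)-\xi_v(t).$$

This map is continuous in $(r,c)$. By (7), $\|\Gamma_t(c)-tc\|\le2\varepsilon<t$, so $\Gamma_t$ has Brouwer degree $1$ at the origin. As $r\to0$, we have $\Gamma_r(c)/r\to B(\xi_v(t),t)c$ uniformly in $c$. Thus $\Gamma_r$ has degree $-1$ for small $r$.

By homotopy invariance, $\Gamma_r(c)=0$ for some $r$ and some unit vector $c$. In other words, adding $c$ to the control on $[t-r,t]$ produces a detour that returns exactly to $\xi_v$.

These intervals cover $N\cap(2\varepsilon,1]$. Vitali's covering lemma selects at most countably many disjoint ones, with lengths $r_k$ and unit vectors $c^k$, such that

$$|N|\le2\varepsilon+5\sum_kr_k.$$

Any finite set $J$ of the selected detours can be performed in succession without changing the final state. Hence (7) gives $\|\sum_{k\in J}r_kc^k\|\le2\varepsilon$. Separating the indices by the sign of the $i$th coordinate yields $\sum_kr_k|c^k_i|\le4\varepsilon$ for each $i$. Therefore $\sum_kr_k\le4d\varepsilon$, and $|N|\le22d\varepsilon$. ∎

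**Lemma 4.2 (Volume).** *If $\varepsilon\le1/(200d^2)$, there is a point $(x,t)$ with $\|x\|\le1$ and*

$$0<\det B(x,t)\le1+100d^2\varepsilon.$$

*Proof.* We build a map $V$ that is close to the identity along trajectories and has derivative close to $B^{-1}$ there. We then compare volumes.

**Step 1: value functions.** Let $\xi(\cdot\,;x,t,v)$ be the trajectory starting from $x$ at time $t$. Define $V=(V_1,\dots,V_d)$ by

$$V_i(x,t)=\sup_{\|v\|_\infty\le2}\Big[\xi_i(1;x,t,v)-\int_t^1v_i\,ds\Big].$$

The bracket is locally Lipschitz in $(x,t)$, uniformly in $v$, so $V$ is locally Lipschitz. Concatenation of controls shows that

$$\mu_i(t)=V_i(\xi(t),t)-\int_0^tv_i\,ds$$

is nonincreasing along every trajectory with $\|v\|_\infty\le2$, whatever its starting point.

Along $\xi_v$, (7) gives $\varepsilon\ge\mu_i(0)\ge\mu_i(1)\ge-\varepsilon$. Put $g_v=-\sum_i\dot\mu_i\ge0$. Then

$$\int_0^1g_v\,dt\le2d\varepsilon,\qquad\Big\|\frac{d}{dt}V(\xi_v,t)-v\Big\|\le g_v\ \text{ a.e.},\qquad\|V(\xi_v,t)-\xi_v\|\le2d\varepsilon. \tag{8}$$

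**Step 2: the derivative of $V$.** At any point of differentiability of $V$ with $0<t<1$, monotonicity under constant controls gives

$$\partial_tV_i+\langle\nabla V_i,F+Bc\rangle-c_i\le0\qquad\text{for all }\|c\|\le2.$$

Let $\|v\|_\infty\le1$. For almost every $t$ such that $V$ is differentiable at $(\xi_v(t),t)$, the left side equals $\dot\mu_i(t)$ when $c=v(t)$. Letting $c-v(t)$ range over the unit ball gives $\|B^\top\nabla V_i-e_i\|\le-\dot\mu_i(t)$. For those $t$,

$$\|D_xV\,B-I\|\le g_v(t)\qquad\text{at }(\xi_v(t),t). \tag{9}$$

**Step 3: following a level set.** Fix $w$ in the ball $D=\{\|w\|\le1/4\}$, and write $q=V(\xi,t)-w$. Apply the locally Lipschitz feedback $-q/\max(\|q\|,1/n)$, starting from $\xi(0)=0$. As $n\to\infty$, a subsequence of the resulting controls converges weak-* to some $v$ with $\|v\|_\infty\le1$. The trajectories converge uniformly to $\xi_v$. Along $\xi_v$, we therefore have $v=-q/\|q\|$ almost everywhere on $\{q\ne0\}$.

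By (8), the Lipschitz function $\phi(t)=\|V(\xi_v(t),t)-w\|$ satisfies

$$\phi(0)\le\tfrac14+2d\varepsilon,\qquad\dot\phi\le-\mathbf 1_{\{\phi>0\}}+g_v\quad\text{a.e.}$$

Since $4d\varepsilon<1/4$, it vanishes at some time in $[0,1/2]$. Integrating from that time gives

$$|\{t\in(\tfrac12,1):\phi(t)>0\}|\le2d\varepsilon. \tag{10}$$

**Step 4: the area formula.** The map $\widehat V(x,t)=(V(x,t),t)$ is locally Lipschitz. Its nondifferentiability set is null, and so is the image of that set. By Fubini's theorem, almost every $w\in D$ has the following property: for almost every $t$, $V$ is differentiable at all points of $\widehat V^{-1}(w,t)$.

Fix such a $w$ and take $v$ from Step 3. Let $J_w$ be the set of $t\in(1/2,1)$ for which $\phi(t)=0$, $g_v(t)<1$, $\det B(\xi_v(t),t)\ge0$, and (9) holds. By (8), (10) and Lemma 4.1,

$$|J_w|\ge\tfrac12-26d\varepsilon.$$

For $t\in J_w$, (9) shows that $B(\xi_v(t),t)$ is invertible. By (8), $(\xi_v(t),t)$ is then a preimage of $(w,t)$ in

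$$\Omega=\{(x,t):\ \|x\|\le\tfrac14+2d\varepsilon,\ \ \tfrac12<t<1,\ \ \det B(x,t)>0\}.$$

In particular, $\Omega$ is nonempty. Put $b_*=\inf_\Omega\det B$ and $\omega=(1+\|D_xV\,B-I\|)^{-d}$. Almost everywhere on $\Omega$ we have $b_*\,\omega\,|\det D\widehat V|\le1$. The area formula for Lipschitz maps [5, Section 3.3] gives

$$\begin{aligned}|\Omega|&\ge b_*\int_\Omega\omega\,|\det D\widehat V|=b_*\iint\sum_{p\in\Omega\cap\widehat V^{-1}(w,t)}\omega(p)\,dt\,dw\\&\ge b_*|D|\big(\tfrac12-26d\varepsilon-2d^2\varepsilon\big).\end{aligned}$$

For the last inequality we kept only the preimage $(\xi_v(t),t)$ with $t\in J_w$, where $\omega\ge(1+g_v)^{-d}\ge1-dg_v$.

On the other hand, $|\Omega|\le\frac12|D|(1+8d\varepsilon)^d$. Therefore

$$b_*\le\frac{(1+8d\varepsilon)^d}{1-56d^2\varepsilon}\le\frac1{1-64d^2\varepsilon}<1+100d^2\varepsilon.\qquad∎$$

### 4.2. Characterization of the approximable systems

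**Proposition 4.3.** *Let $(F_n,H_n)$ be any systems with $\delta_n=\mathsf d((F_n,H_n),(f,G))\to0$. Let $p=(x_0,t_0)\in\mathcal R$ with $t_0<T$, and let $C\in\mathbb R^{m\times d}$ satisfy $G(p)C=I$. Then there are points $p_n\to p$ such that, for large $n$,*

$$0<\det\big(H_n(p_n)C\big)\le1+o(1).$$

*Proof.* Put $\ell_n=\sqrt{\delta_n}+1/n$ and $\mu=M/(2\|C\|)$. Fix $z_0\in K$ and an admissible control on $[0,t_0]$ that steers (1) to $x_0$. Continue this control by $u(t_0+\ell_ns)=\mu Cv(s)$ for $s\in[0,1]$, where $\|v\|_\infty\le2$. Uniformly in $s$ and $v$,

$$z(t_0+\ell_ns)=x_0+\ell_nsf(p)+\ell_n\mu\int_0^sv+o(\ell_n).$$

Let $y_n$ be the corresponding trajectory of $(F_n,H_n)$. The point $x_n=y_n(t_0)$ does not depend on $v$, and $x_n\to x_0$. The curve

$$\xi(s)=\frac{y_n(t_0+\ell_ns)-x_n-\ell_nsf(p)}{\ell_n\mu}$$

solves a system of the form considered in Section 4.1, with

$$B(\xi,s)=H_n\big(x_n+\ell_nsf(p)+\ell_n\mu\xi,\ t_0+\ell_ns\big)\,C.$$

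Since $\delta_n=o(\ell_n)$, this system satisfies (7) with $\varepsilon=\varepsilon_n\to0$. Apply Lemma 4.2. ∎

**Theorem 4.4 (Characterization).** *Let $(f,G)$ be a system, and let the field $H$ have rank $\min(m,d)$ on $\mathcal R$. Then $E_H(f,G)=0$ if and only if for every $p\in\mathcal R$ there is $A\in\mathbb R^{d\times d}$ with*

$$G(p)=AH(p),\qquad\det A\in\{0\}\cup[1,\infty). \tag{11}$$

*If $m<d$, this condition always holds.*

*Proof.* The pseudoinverse $H^+$ is continuous near $\mathcal R$. Hence $A=GH^+$ is continuous and bounded on $\mathcal R$.

If $m<d$, then $AH=G$ and $\operatorname{rank}A\le m<d$. So (11) holds, and Theorem 3.3 gives $E_H(f,G)=0$.

Now let $m\ge d$. Since $HH^+=I$, the only possible matrix in (11) is $A(p)$. Sufficiency again follows from Theorem 3.3.

For necessity, take fields $F_n$ with $\delta_n=\mathsf d((F_n,H),(f,G))\to0$, and put $\ell_n=\sqrt{\delta_n}+1/n$. Because $\mathcal S$ is closed, it is enough to treat $p=(x_0,t_0)\in\mathcal R$ with $t_0<T$.

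**Step 1: kernels.** Let $c\in\ker H(p)$ with $\|c\|\le M$. Choose $z_0\in K$ and $u\in\mathcal U_M$ that reach $p$, with $u=0$ after $t_0$. Let $y_n$ be the corresponding trajectory of $(F_n,H)$, and set

$$u_n(t)=u(t)+\mathbf 1_{(t_0,t_0+\ell_n]}(t)\,(I-H^+H)(y_n(t),t)\,c.$$

The matrix $I-H^+H$ is the orthogonal projection onto $\ker H$. Thus $u_n\in\mathcal U_M$, and $y_n$ is also the model trajectory for $u_n$. The true trajectories for $u$ and $u_n$ therefore differ by at most $2\delta_n=o(\ell_n)$.

On $(t_0,t_0+\ell_n]$ we have $u_n=c+o(1)$ uniformly. So the difference of these trajectories at time $t_0+\ell_n$ is $\ell_nG(p)c+o(\ell_n)$. Hence $G(p)c=0$. It follows that $G(I-H^+H)=0$ at $p$, that is, $G(p)=A(p)H(p)$.

**Step 2: determinants.** If $A(p)$ is invertible, apply Proposition 4.3 with $C=H(p)^+A(p)^{-1}$. Continuity of $H$ gives $0\le1/\det A(p)\le1$, so $\det A(p)\ge1$. ∎

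**Corollary 4.5 (Two-sided estimate).** *Let $m=d$, and let $G,H$ be constant matrices with $H$ invertible. Then*

$$\frac{MT}{400d^2}\operatorname{dist}(G,\mathcal SH)\le E_H(0,G)\le MT\operatorname{dist}(G,\mathcal SH).$$

*Proof.* The upper bound is (3). For the lower bound, we may assume that $G$ is invertible, since $\mathcal SH$ contains all singular matrices. If $s$ is the least singular value of $G$, then $\operatorname{dist}(G,\mathcal SH)\le s$.

Suppose that $(F,H)$ has error at most $\delta>0$. Fix $z_0\in K$ and put

$$u(Tt)=\frac M2v(t),\qquad\xi(t)=\frac2{MT}G^{-1}\big(y(Tt)-z_0\big).$$

Then (7) holds with $B=G^{-1}H$ and $\varepsilon=2\delta/(MTs)$. If $\varepsilon>1/(200d^2)$, then $\delta>MTs/(400d^2)$, as required.

Otherwise, Lemma 4.2 gives $0<\det(G^{-1}H)\le1+100d^2\varepsilon$. Multiplying the least singular value of $G$ by $1+100d^2\varepsilon$ produces an element of $\mathcal SH$. Its distance from $G$ is $100d^2\varepsilon s=200d^2\delta/(MT)$. ∎

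## 5. Minimal Control Width and Identifiability

### 5.1. The width of the control network

Every constant matrix is a network $G_\Phi$ with $Q=1$, obtained by taking $\widetilde{\mathsf a}_1\equiv(1,\dots,1)$.

**Theorem 5.1 (Minimal control width).**

*(i) Let $m<d$, and freeze $G_\Phi$ at any constant matrix of rank $m$. For every system $(f,G)$ and every $\varepsilon>0$, there are $P$ and $\Theta$ with $\mathsf d((f_\Theta,G_\Phi),(f,G))<\varepsilon$.*

*(ii) Let $m=d$. The infimum of $E_B(f,G)$ over constant matrices $B$ is zero if and only if $\det G\ge0$ on $\mathcal R$ or $\det G\le0$ on $\mathcal R$.*

*(iii) Let $m\ge d$. There is a smooth system $(f,G)$ such that, for every fixed $Q$,*

$$\inf_{P,\Theta,\Phi}\mathsf d\big((f_\Theta,G_\Phi),(f,G)\big)>0.$$

*Proof.* Part (i) is contained in Theorem 4.4.

(ii) Suppose that $\det G$ does not change sign. Choose an orthogonal matrix $O$ with $\det O\det G\ge0$ on $\mathcal R$, and put $B=\delta O$. Where $|\det G|\ge\delta^d$, take $A=GB^{-1}\in\mathcal S$. Elsewhere $G$ has a singular value below $\delta$, so it is within $\delta$ of a singular matrix $G'$. There take $A=G'B^{-1}$. Since $L_B=0$, (3) gives $E_B(f,G)=O(\delta)$.

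Conversely, suppose that systems $(F_n,B_n)$ with constant $B_n$ converge to $(f,G)$. Let $p=(x,t)\in\mathcal R$ with $t<T$ and $\det G(p)\ne0$. By Proposition 4.3, $\det B_n$ has the sign of $\det G(p)$ for large $n$. So only one sign occurs for $t<T$, and by continuity on all of $\mathcal R$.

(iii) Put $g(t)=e^{-1/t}\sin(1/t)$, with $g(0)=0$, and take

$$f=0,\qquad G=\big[\operatorname{diag}(g(t),1,\dots,1)\ \big|\ 0\big].$$

The slices $\mathcal R_t$ increase with $t$ and have nonempty interior for $t>0$. Hence the interior $U$ of $\mathcal R$ meets every hyperplane $\{t=c\}$ with $0<c<T$.

Suppose that the error tends to zero along parameters $(\Theta_n,\Phi_n)$ of control width $Q$. Let $D_n$ be the determinant of the first $d$ columns of $G_{\Phi_n}$. By homogeneity of the ReLU, we may normalize each of the $Qd$ scalar affine functions in $G_{\Phi_n}$ to have a unit coefficient vector. A zero function is replaced by the constant 1 with zero output weight. Along a subsequence, all of them converge to nonzero affine functions. The complement of the zero sets of these limits has finitely many components $Y$.

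For each $Y$, replace every ReLU in $D_n$ by the identity or by zero, according to the sign of the limiting affine function on $Y$. This gives a polynomial $q_{n,Y}$ of degree at most $d$. On each compact subset of $Y$, it equals $D_n$ for large $n$.

Let $Y$ meet $U$. At each $p=(x,t)\in U\cap Y$ with $g(t)\ne0$, Proposition 4.3 gives points $p_n\to p$ with $g(t)\,q_{n,Y}(p_n)>0$. In particular, $q_{n,Y}\ne0$ for large $n$. After positive normalization and a further extraction, these polynomials converge to a nonzero polynomial $q_Y$ of degree at most $d$, with

$$g\,q_Y\ge0\qquad\text{on }U\cap Y.$$

The function $g$ changes sign at $t_k=1/(k\pi)$. If $\{t=t_k\}$ meets $U\cap Y$, then $q_Y$ vanishes on an open piece of that hyperplane, and is therefore divisible by $t-t_k$. This can happen for at most $d$ values of $k$ for each $Y$. But all except finitely many of these hyperplanes meet some $U\cap Y$, a contradiction. ∎

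### 5.2. Identifiability of the control operator

**Proposition 5.2.** *Let $H$ be a field with $H(p)\ne G(p)$ for some $p\in\mathcal R$. There are $c_0,\varepsilon_0>0$ such that, for every field $F$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathsf d((F,H),(f,G))\le\varepsilon\quad\Longrightarrow\quad L_F\ge c_0/\varepsilon.$$

*Proof.* By continuity we may assume $p=(x_0,t_0)$ with $t_0<T$. Choose $c$ with $\|c\|=M$ and $\gamma=\|(G-H)(p)c\|>0$, and put $\ell=4\varepsilon/\gamma$. Steer (1) to $p$, and then apply either the control $0$ or the control $c$ for time $\ell$.

During this interval, the two true and the two model trajectories stay within $O(\ell)$ of $x_0$. At its end, the true trajectories differ by $\ell G(p)c+o(\ell)$. The model trajectories differ by $\ell H(p)c+o(\ell)+O(L_F\ell^2)$. All these estimates are uniform in $F$. The two differences agree to within $2\varepsilon=\gamma\ell/2$. Hence $L_F\ell$ is bounded below by a positive constant when $\varepsilon$ is small. ∎

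**Remark 5.1.** In [10] the training controls are randomized in order to identify $f_\Theta$ and $G_\Phi$ separately. By Proposition 5.2, exact agreement for all controls does force $G_\Phi=G$ on $\mathcal R$. By Theorem 5.1, this identification is unstable unless the drift is restricted.

The pendulum and Duffing benchmarks of [10] have $d=2$, $m=1$ and $G=(0,1)^\top$. (The Duffing drift is to be truncated outside a ball containing its trajectories.) For both, the trajectory error can be made arbitrarily small over all of $\mathcal U_M$ with $G_\Phi\equiv(0,-1)^\top$ or $G_\Phi\equiv(1,0)^\top$. No choice of training controls in $\mathcal U_M$ removes this effect. A bound on the drift weights does, since it bounds $L_{f_\Theta}$.

## 6. Conclusion

With the control operator frozen at a field $H$ of maximal rank, a controlled SA-NODE approximates exactly those systems for which $G\in\mathcal SH$ at every reachable point. Systems with fewer inputs than states therefore need no trained control network. With at least as many inputs as states, kernel, orientation and volume constraints remain, and no fixed control width is universal.

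The construction gives no convergence rate in $P$, and its drifts necessarily become steep. The optimal rate with a frozen control operator, and the corresponding characterization for autonomous drifts, are left open.
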